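\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{The Storage Cost of Not Waiting: Straggler-Tolerant Mobile Relaying for Asynchronous Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much storage mobile relays need in asynchronous Federated Learning (FL). Adding updates together in transit saves storage, and sending copies along many paths saves time. Doing both counts some updates repeatedly, and a client that has dropped out of contact cannot repair the error. We quantify this conflict on arbitrary, unknown contact patterns. With $K$ model-sized buffers per node and $s$ stragglers, a randomized algorithm called FedLottery delivers the update of every other client exactly once within $\tilde O(1+\sqrt{s/K})$ round trips. We prove that this is optimal, up to logarithmic factors, among linear relaying schemes: $s$ stragglers can hold up most of the $N$ clients for that long. We then show that a polynomial cost is unavoidable for every algorithm, including nonlinear and approximate ones. With polylogarithmic storage per parameter and polylogarithmically many round trips, a vanishing fraction of stragglers reduces the speedup of FL from $N$ to $\tilde O(N^{9/10})$, even for a quadratic loss with identically distributed data.
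\end{abstract}

\section{Introduction}
Federated learning (FL) trains a common model on data that stay with the clients \cite{mcmahan}. In a vehicular or other mobile network, a client may go a long time without seeing the server, while meeting other devices often. Bian and Xu \cite{bian} proposed to use these meetings for relaying. Their algorithm, FedMobile, pursues three goals: updates should arrive sooner, no update should be counted twice, and a relay should store only about one model.

FedMobile meets the last two goals by keeping a single copy of each update. The sender erases what it hands over, and the relay adds it to its own buffer. The price is that an update follows one path, which must be chosen without knowing later contacts. Flooding makes the opposite choice. It follows every path and so finds the fastest one, but a relay must keep the $N$ updates apart in order to discard duplicates.

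One would like to flood and add at the same time. The server then receives sums in which updates have the wrong multiplicities, and it can ask their owners for corrections. In an asynchronous system, however, some owners have gone silent by then. A single such \emph{straggler} can spoil a sum that contains thousands of other updates. Waiting for it defeats the purpose of asynchronous FL, and restarting after each straggler costs time linear in their number.

We ask how fast updates can be delivered when storage is limited and the server does not wait. Our main contributions are as follows.
\begin{itemize}
\item We propose FedLottery. With $K\ge\lceil\log_2(N+1)\rceil$ buffers and $s$ stragglers, it delivers all other updates exactly once in $O(\log^2N\,(1+\sqrt{s/K}))$ round trips (Theorem~\ref{thm:upper}). It knows neither $s$ nor the future contacts. We derive the resulting non-convex convergence rate (Theorem~\ref{thm:conv}).
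\item We prove that every linear scheme needs $\Omega(\sqrt{s/(K\log^3N)})$ round trips to deliver more than $N/4$ of the non-stragglers (Theorem~\ref{thm:linear}). The trade-off for linear relaying is therefore
\[
\text{storage}\times\text{delay}^2\approx\text{number of stragglers}.
\]
\item We prove an information-theoretic lower bound for the learning problem itself (Theorem~\ref{thm:general}). It assumes neither linearity nor exact delivery. It shows that linear speedup requires storage or delay to be polynomial in $N$, whereas flooding needs only a constant number of round trips.
\end{itemize}

Section II discusses earlier work and Section III gives the model. Section IV describes FedLottery, and Section V analyzes it and proves its optimality among linear schemes. Section VI treats arbitrary algorithms, and Section VII concludes. The longer proofs are in the appendices.

\section{Related Work}
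\subsection{Federated Learning}
Avdiukhin and Kasiviswanathan \cite{avdiukhin} analyze FL under arbitrary client--server communication with gaps of at most $\Delta$. FedMobile \cite{bian}, the starting point of this paper, lowers the delay parameters in such a bound to at best $\Delta/2$. Cached-DFL \cite{cached} spreads individual models through bounded caches on mobile agents. For decentralized non-convex optimization, optimal rates are known on static graphs \cite{lu}, and linear speedup is known on time-varying graphs whose mixing matrices contract in expectation \cite{song}. These last two results require the whole network to be connected over time. Our patterns may cut off any set of clients without warning.

Gradient coding \cite{tandon} tolerates stragglers by replicating training data, which FL does not permit. Substituting old gradients for absent clients is an established technique \cite{gu}, and we use it in Section IV-B.

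\subsection{Opportunistic Relaying}
Double counting in multipath aggregation is a classical problem. Push-sum \cite{kempe} avoids it by conserving mass, so its speed is a mixing time. Duplicate-insensitive sketches \cite{nath} move at flooding speed but return approximate sums. Network coding speeds up the dissemination of individual messages in dynamic networks \cite{haeupler}. Scalar aggregation with short messages has been studied in directed networks \cite{kuhn} and in dynamic networks with a stable backbone \cite{jahja}.

The closest work concerns fault-tolerant summation. Chen, Yu, Zhao and Gibbons \cite{chen} showed that crashes make summation exponentially more expensive in communication. Zhao, Yu and Chen \cite{zhao} obtained a near-optimal trade-off, in which bits per node times time is about the number of failed edges. These results concern scalar inputs and charge for control information. In FL a model can be far larger than a description of the network, so bounds of that kind need not constrain even one buffer. Our lower bounds count model-sized storage and allow unlimited information about past contacts. We know of no earlier storage--delay trade-off for stragglers in this regime.

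\section{Model and Preliminaries}
A server and $N\ge3$ clients minimize
\[
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d .
\]
Each client can evaluate one stochastic gradient per time slot. The network may also contain relays that have no data. We write $[n]=\{1,\dots,n\}$, and $\tilde O$ hides powers of $\log N$.

\textbf{Mobility Model}. A \emph{contact pattern} specifies a set of arcs for each slot. Every node prepares a message at the start of the slot, without knowing who will hear it, and an arc $(u,v)$ carries the message of $u$ to $v$. A two-way meeting is a pair of opposite arcs. The pattern is arbitrary and unknown to the nodes. It is fixed independently of the algorithm's random choices and of the gradient noise.

Slots are grouped into \emph{epochs} of $D$ slots, where $D$ is a timeout known to the server. A \emph{journey} is a path whose arcs occur in strictly increasing slots.

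\begin{definition}
Client $i$ has a \textbf{round trip} in an epoch if that epoch contains a journey from the server to $i$ and back. It is a \textbf{straggler} in a window of epochs if it lacks a round trip in at least one of them.
\end{definition}

\textbf{Exactly-Once Delivery}. Client $i$ holds an update $z_i$. A set $S$ of clients is \emph{delivered} when the server knows $S$ and $\sum_{i\in S}z_i$. The goal is to deliver a set that contains every non-straggler. Each straggler may be included or omitted.

\textbf{Storage Model}. A \emph{buffer} holds one vector of the same format as an update. Besides its own update, every node other than the server has $K$ buffers for relaying. \emph{Control information} is information that does not depend on the values of the updates.

\begin{definition}\label{def:linear}
Let $\cR$ be $\Z_q$ with $q\ge3$, or a field of characteristic other than $2$, and let updates be vectors over $\cR$. In a \textbf{linear scheme}, each node other than the server ends a slot by storing $K$ linear combinations of its update, its buffers and the buffers it received. The multipliers lie in $\cR$. They may depend arbitrarily on shared random coins and on all arcs in the node's causal past. The server keeps everything it receives and may send linear combinations of it. It delivers $S$ if $\sum_{i\in S}z_i$ is formally such a combination.
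\end{definition}

\textbf{Existing Relay Mechanisms}. The upload mechanism of FedMobile is a linear scheme with $K=1$: the sender applies RESET and the relay applies COMBINE. An update held by a relay that goes silent is unavailable until that relay returns. Flooding is a linear scheme with $K=N$, and it delivers every non-straggler in one epoch. Caching of individual updates and scalar linear network coding also fall under Definition~\ref{def:linear}.

\begin{table}[h]
\centering
\caption{Key Notations}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$N$, $d$ & number of clients, model dimension\\
$D$, $r$ & slots per epoch, number of epochs\\
$s$ & bound on the number of stragglers\\
$K$ & buffers per node\\
$\Delta$ & bound on the gap between direct server meetings\\
$\kappa$ & bits of relay storage per parameter (Section VI)\\
\bottomrule
\end{tabular}
\end{table}

\section{FedLottery}
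FedLottery repeatedly draws a few random groups of clients and tries to sum each group exactly. All nodes relay for all groups. An attempt succeeds whenever the members of the group have their round trips, however unreliable the individual relays are.

This suggests the square root. Over $r$ attempts, a typical attempt meets about $s/r$ new stragglers. A group containing a fraction $r/s$ of the clients is then likely to avoid them. Running about $K$ groups at a time covers a fraction $Kr^2/s$ of the clients in total.

\subsection{Uploading via Relaying}
\textbf{Number Format.} Let $m=\lceil\log_2(N+1)\rceil$ and $q=2^{2m+1}$. Split each $b$-bit integer entry of an update into signed digits of absolute value less than $2^m$. A sum of at most $N$ digits has absolute value less than $q/2$, so its residue modulo $q$ determines it. We thus regard $z_i$ as a row vector over $\Z_q$. A buffer occupies $O(d(b+\log N))$ bits.

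\textbf{Upload Timing and Client Selection.} Assume $K\ge m$, and put $J=\lfloor K/m\rfloor$ and $\Lambda=3\ln N$. Initially all clients are \emph{pending}. A \emph{stage} consists of $8m$ epochs. At the start of stage $k$, the server forms $J$ disjoint groups. Independently of the others, a pending client is placed in any given group with probability
\[
p_k=\frac1J\min\Big\{1,\frac{8\Lambda}{k}\Big\},
\]
and in no group with the remaining probability. Every selected client gets a residual weight $w_i=1\in\Z_q$, and every group gets an accumulator $A=0$ at the server.

\textbf{Upload Relay Mechanism.} At the start of each epoch the server issues a header containing the epoch number, the groups and the residual weights. For each group $G$, a node keeps a matrix $C\in\Z_q^{m\times G}$ and $m$ buffers, which form the rows of a matrix $Y$. It also keeps an attendance list. Messages carry all of these and the header. Messages from older epochs are ignored. The server starts each epoch with zero matrices and an empty list.

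Identify $\mathbb F_2^m$ with the field $\mathbb F_{2^m}$. For $\lambda\in\mathbb F_{2^m}$, let $M_\lambda$ be the $0/1$ matrix of multiplication by $\lambda$, read as a matrix over $\Z_q$. A column of $C$ is \emph{live} if it is nonzero modulo $2$. For $w\in\Z_q$, let $|w|_2=2^{-a}$ if $w\ne0$ and $2^a$ is the largest power of two dividing $w$, and let $|0|_2=0$.

\underline{JOIN} (on first hearing the current header): The node clears its matrices and list. If it is client $i$, it enters $i$ in the list. If $i$ belongs to a group, it sets $C_{1i}=1$ for that group and puts $w_iz_i$ in the first row of $Y$.

\underline{MIX} (on each message of the current epoch, after JOIN if needed): The node merges the attendance lists. For each group, with received matrices $(C',Y')$, it sets
\[
(C,Y):=(C+M_\lambda C',\;Y+M_\lambda Y').
\]
It chooses $\lambda$ so that every column live in $C$ or $C'$ is live afterwards.

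\underline{SETTLE} (by the server, at the end of the epoch): Clients missing from the server's list cease to be pending, and their groups are abandoned. For every other group $G$, the server picks $a\in\{0,1\}^m$ such that $\mu=a^\top C$ satisfies
\begin{equation}\label{eq:settle}
\sum_{i\in G:\ \mu_i\text{ odd}}|w_i|_2\ \ge\ \frac12\sum_{i\in G}|w_i|_2 .
\end{equation}
It then sets $A:=A+a^\top Y$ and $w_i:=(1-\mu_i)w_i$ for $i\in G$.

At the end of a stage, the accumulators of the groups that were not abandoned are added to the output. Their members join $S$ and cease to be pending.

\textbf{Remark}: The summation inside a group combines known ideas. The choice of $\lambda$ follows deterministic network coding \cite{jaggi}, and the refinement of the residual follows $p$-adic lifting \cite{dixon}. Letting the owner correct an earlier upload also appears in the manipulated-update version of FedMobile \cite{bian}. Since the groups are disjoint, the control information takes $O(N\log^2N)$ bits plus the epoch number.

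\subsection{Training with Relayed Updates}
Training uses two processes, each with mini-batches of size $\beta$.

\textbf{Direct Meetings.} Time is cut into cycles of $2\Delta+2\beta$ slots. Let $y$ be the server's model at the start of a cycle. Client $i$ downloads $y$ in the first $\Delta$ slots. It computes a mini-batch gradient $a_i$ at $y$ in the odd slots among the next $2\beta$, and uploads $a_i$ in the last $\Delta$ slots.

\textbf{Relayed Rounds.} Rounds begin at the first epoch after the first cycle. Round $t$ uses the vectors $a_i$ of the last cycle completed before it starts. The server floods $x^t$ for one epoch. In the next $\lceil2\beta/D\rceil$ epochs, client $i$ uses even slots to compute a mini-batch gradient $g_i$ at $x^t$. Its update $z_i$ is $g_i-a_i$ rounded to a grid, or zero if it missed $x^t$. The upload procedure then runs afresh for $r$ epochs and returns a set $S$. The server sets
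\begin{equation}\label{eq:step}
g^t=\frac1N\Big(\sum_{i=1}^Na_i+\sum_{i\in S}z_i\Big),\qquad x^{t+1}=x^t-\eta g^t .
\end{equation}
This requires $O(1)$ additional vectors per node.

\section{Convergence Analysis}
\subsection{Delivery Time of FedLottery}
\begin{lemma}\label{lem:group}
The choices in MIX and SETTLE always exist. A group is abandoned exactly when one of its members lacks a round trip in some epoch of the stage. Otherwise its accumulator ends the stage equal to $\sum_{i\in G}z_i$.
\end{lemma}
\begin{proof}
Modulo $2$, MIX replaces a column $c$ by $c+\lambda c'$. If $(c,c')\ne(0,0)$, at most one $\lambda$ makes this zero. There are fewer than $2^m$ columns, so a valid $\lambda$ exists.

The header and the lists travel along every journey of the epoch. Hence $i$ is on the server's list exactly when it has a round trip. Live columns also travel along every journey, so in that case column $i$ is live at the server. For a uniformly random $a$, each live column gives an odd $\mu_i$ with probability $1/2$. Some $a$ therefore satisfies (\ref{eq:settle}).

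JOIN and MIX preserve $Y=\sum_{i\in G}C_{\cdot i}w_iz_i$. Consequently SETTLE preserves
\[
A+\sum_{i\in G}w_iz_i=\sum_{i\in G}z_i .
\]
SETTLE never increases $|w_i|_2$, and at least halves it when $\mu_i$ is odd. So $\sum_i|w_i|_2$ is multiplied by at most $3/4$ per epoch. After $8m$ epochs it is below $2^m(3/4)^{8m}<2^{-2m}$. Every nonzero residue has $|w|_2\ge2^{-2m}$, so all $w_i$ are zero.
\end{proof}

\begin{theorem}\label{thm:upper}
On every pattern, the output of FedLottery is always the exact sum over its set $S$. There is an absolute constant $C_0$ such that the following holds for all $K\ge m$, $s\ge0$ and
\begin{equation}\label{eq:r}
r\ \ge\ C_0\log^2N\,\big(1+\sqrt{s/K}\big).
\end{equation}
If the first $r$ epochs have at most $s$ stragglers, then with probability at least $1-N^{-2}$ all non-stragglers are delivered within these epochs.
\end{theorem}
\begin{proof}
Exactness follows from Lemma~\ref{lem:group}, since a delivered client is never selected again.

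Let $R$ be the least even integer with $R\ge16\Lambda$ and $R^2\ge128\Lambda s/J$. Since $J\ge K/(2m)$, we have $8mR\le r$ when $C_0$ is large enough. Let $s_k$ be the number of clients whose first missed round trip falls in stage $k$. These numbers depend only on the pattern, and $\sum_{k\le R}s_k\le s$. Hence at least $R/4$ of the stages $k\in(R/2,R]$ have $s_k\le4s/R$.

Fix such a stage, condition on the earlier draws, and consider a pending non-straggler. It is selected with probability $Jp_k\ge8\Lambda/R$. Clients that missed a round trip in an earlier stage are no longer pending. So, given that it is selected, its group is abandoned with probability at most
\[
p_ks_k\le\frac{16\Lambda}{RJ}\cdot\frac{4s}{R}\le\frac12 .
\]
It therefore remains undelivered after stage $R$ with probability at most $(1-4\Lambda/R)^{R/4}\le N^{-3}$. A union bound completes the proof.
\end{proof}

\subsection{Convergence of FedLottery}
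\begin{assumption}[Smoothness]\label{a1}
Every $\nabla f_i$ is $L$-Lipschitz, and $f(x^0)-\inf f\le F$.
\end{assumption}
\begin{assumption}[Stochastic Gradients]
Each gradient evaluation uses an independent sample, is unbiased, and has variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}[Mobility]\label{a3}
Every client has a two-way meeting with the server in any $\Delta$ consecutive slots. For some $1\le s\le N$ and some $r$ satisfying (\ref{eq:r}), any $r$ consecutive epochs have at most $s$ stragglers.
\end{assumption}

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $0<\epsilon^2\le LF$. For suitable $\eta$, $\beta$, grid and number of rounds $n$, FedLottery attains $\frac1n\sum_{t<n}\E\|\nabla f(x^t)\|^2\le\epsilon^2$ within
\[
O\left(\frac{LF\sigma^2}{N\epsilon^4}+\frac{LF}{\epsilon^2}\Big(rD+\frac sN\Delta\Big)+\Delta\right)
\]
slots.
\end{theorem}
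\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\textbf{Remark}: The first term is the usual linear speedup. With the smallest admissible $r$, the delay in the second term is $\tilde O(D(1+\sqrt{s/K}))+s\Delta/N$, with no bound on gradient norms or heterogeneity. The delay in the FedMobile bound is at least $\Delta/2$. FedLottery pays for this gain by using client identities and transmitting at every contact.

\subsection{Optimality among Linear Schemes}
The lower bound rests on a sampling lemma that holds for all linear combinations at once, even when the vectors are chosen adaptively. Its proof uses the expert construction of Ben-David, P\'al and Shalev-Shwartz \cite{bendavid}; see also \cite{alon}.

\begin{lemma}\label{lem:sample}
Let $\cR$ be a field or $\Z_4$, and let $V$ be $\{0\}$ or $\{0,1\}$. Let $(\mathcal F_j)$ be a filtration. For $j\in[n]$, let $\phi_j\in\cR^M$ be $\mathcal F_{j-1}$-measurable, and let $B_j$ be an $\mathcal F_j$-measurable bit with $\Pr(B_j=1\mid\mathcal F_{j-1})\ge\pi>0$. With probability at least $1-\zeta$, every $\lambda\in\cR^M$ satisfies
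\[
\#\{j:\lambda\cdot\phi_j\notin V\}\le\frac2\pi\Big(\#\{j:\lambda\cdot\phi_j\notin V,\ B_j=1\}+2M\ln(2n+1)+\ln\frac1\zeta\Big).
\]
\end{lemma}
\begin{proof}
An \emph{advice} is a set of at most $2M$ pairs $(j,v)\in[n]\times V$. There are at most $(2n+1)^{2M}$ advices. Given one, let $U_j$ be the set of $\lambda'$ with $\lambda'\cdot\phi_i=v$ for all advised pairs $(i,v)$ with $i<j$. Put $X_j=0$ if $j$ is advised, or if $\lambda'\cdot\phi_j$ is constant on $U_j$ with value in $V$. Otherwise put $X_j=1$.

The bit $X_j$ is $\mathcal F_{j-1}$-measurable, and $e^{\pi/2}(1-\pi(1-e^{-1}))\le1$. Hence $\E\exp(\frac\pi2\sum_jX_j-\sum_jX_jB_j)\le1$. By Markov's inequality and a union bound, with probability at least $1-\zeta$ every advice satisfies
\[
\frac\pi2\sum_jX_j\le\sum_jX_jB_j+2M\ln(2n+1)+\ln\frac1\zeta .
\]

Now fix any $\lambda$. Build an advice in order of $j$, adding $(j,\lambda\cdot\phi_j)$ whenever $\lambda\cdot\phi_j\in V$ and $\lambda'\cdot\phi_j$ is not constant on $U_j$. Each addition strictly shrinks $U_j$, which is a coset of a submodule and contains $\lambda$. This can happen at most $M$ times over a field and $2M$ times over $\Z_4$. For this advice, $X_j=1$ exactly when $\lambda\cdot\phi_j\notin V$.
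\end{proof}

\begin{theorem}\label{thm:linear}
There is an absolute constant $c_0>0$ such that the following holds. Let $K\ge1$, $s\le N$, $D\ge\log_2N+2$ and
\[
1\le r\le c_0\sqrt{\frac{s}{K\log^3N}} .
\]
For every linear scheme with $K$ buffers, there is a pattern with at most $s$ stragglers in $r$ epochs on which, with probability at least $0.9$, every set that can be delivered in these epochs contains at most $N/4$ non-stragglers.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\textbf{Remark}: In the hard pattern, uploads pass through a binary tree of relays. An ordinary client is heard by one leaf. A client about to vanish is heard by many leaves, and no leaf can tell the two kinds apart. A leaf that contributes many ordinary updates must therefore contribute many vanishing ones. The tree has too little storage to cancel the resulting duplicates.

\section{The General Case}
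A learning algorithm need not be linear and need not count updates exactly once. It could use fractional weights, sketches, or codes that mix coordinates. We now show that none of these removes the polynomial cost. The only restriction is that a relay keeps at most $\kappa d$ bits between slots, apart from unlimited control information. Computation is free, and clients and the server have unlimited memory.

Let all clients have the loss
\begin{equation}\label{eq:quad}
f_i(x)=\tfrac12\|x-\theta\|^2,\qquad\theta\sim\mathcal N\big(0,\tfrac{\varrho^2}{d}I\big),
\end{equation}
with independent $\mathcal N(0,\frac{\sigma^2}{d}I)$ gradient noise. Suppose that $r\ge2$ and at most half of the clients straggle. After $T=rD$ slots, flooding the clients' sample means gives $\E\|\nabla f(\hat x)\|^2=O(\sigma^2/(NT))$. This is a speedup of $N$ over a single client.

\begin{theorem}\label{thm:general}
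There is an absolute constant $c_1>0$ such that the following holds. Let $d,r,\kappa\ge1$, $D\ge3$ and $T=rD$, and suppose that
\[
\Big(\frac{\kappa r^6\ln N}{\sqrt N}\Big)^{1/5}\le\alpha\le\frac1{12},\qquad\varrho^2\ge\frac{\sigma^2}{\alpha NT}>0 .
\]
For every algorithm whose relays keep at most $\kappa d$ bits, there is a pattern with at most $6\alpha N$ stragglers in $r$ epochs on which the server's output for (\ref{eq:quad}) after $T$ slots satisfies
\[
\E\|\nabla f(\hat x)\|^2\ \ge\ \frac{c_1\sigma^2}{\alpha NT}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\textbf{Remark}: For polylogarithmic $\kappa$ and $r$, we may take $\alpha=\tilde O(N^{-1/10})$. Almost every client then completes every round trip, yet the speedup is only $\tilde O(N^{9/10})$. More generally, guaranteeing linear speedup requires $\kappa r^6=\Omega(\sqrt N/\ln N)$.

\textbf{Remark}: The hard patterns in Theorems~\ref{thm:linear} and~\ref{thm:general} use one-way arcs. They can be realized with two-way pairwise meetings and data-free passing vehicles, provided $D$ is large enough to schedule the meetings. The sender meets one new vehicle for each potential receiver. That vehicle meets the receiver if the arc is present, and then leaves for good. The sender learns nothing, and whatever the vehicle picks up from the receiver is lost. When $\Delta>rD$, all direct server meetings can be placed after the horizon.

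\section{Conclusion}
Stragglers determine the storage cost of fast relaying. For linear exactly-once schemes on arbitrary contact patterns, with at least logarithmically many buffers, the optimal delay is $1+\sqrt{s/K}$ round trips up to logarithmic factors. For arbitrary algorithms, linear speedup is lost unless storage or delay is polynomial in $N$.

The exponent is settled only for linear schemes. With polylogarithmic storage per parameter, our general lower bound is about $N^{1/12}$ round trips and our upper bound is about $N^{1/2}$. We have also not determined the trade-off when all meetings are two-way and every node is a client. The results are asymptotic, and we report no experiments.

\appendices
\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
A round lasts $\tau=(r+1+\lceil2\beta/D\rceil)D$ slots. The point $y$ at which the vectors $a_i$ of round $t$ were computed was the current model at most two cycles before the round began. So $y=x^{t'}$ with $0\le t-t'\le\Gamma:=\lceil4(\Delta+\beta)/\tau\rceil$. Put $\varphi=3s/N$, use a grid of spacing $\epsilon/(2\sqrt d)$, and choose
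\[
\beta=\max\Big\{1,\Big\lceil\frac{9\sigma^2}{N\epsilon^2}\Big\rceil\Big\},\qquad
\eta=\frac1{4L(1+\varphi\Gamma)},\qquad n=\Big\lceil\frac{6F}{\eta\epsilon^2}\Big\rceil .
\]

Let $U$ be the set of clients that missed $x^t$ or were not delivered in round $t$. It depends only on the pattern and the coins of this round. At most $s$ clients miss $x^t$, so Theorem~\ref{thm:upper} gives $\E(|U|/N)^2\le(2s/N)^2+N^{-2}\le\varphi^2$. By (\ref{eq:step}),
\[
g^t-\nabla f(x^t)=\frac1N\sum_{i\in U}\big(\nabla f_i(y)-\nabla f_i(x^t)\big)+\xi^t+e^t .
\]
Here the rounding error satisfies $\|e^t\|\le\epsilon/4$. Given $U$, the noise $\xi^t$ is an average of $N\beta$ sample errors: those of $a_i$ for $i\in U$ and those of $g_i$ for $i\notin U$. In time order they are martingale differences, so $\E\|\xi^t\|^2\le\sigma^2/(N\beta)\le\epsilon^2/9$. Since $U$ is independent of $x^t-y$,
\begin{equation}\label{eq:err}
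\E\|g^t-\nabla f(x^t)\|^2\le3\varphi^2L^2\eta^2\Gamma\sum_{j=\max\{0,t-\Gamma\}}^{t-1}\E\|g^j\|^2+\frac23\epsilon^2 .
\end{equation}
Smoothness gives
\[
f(x^{t+1})\le f(x^t)-\frac\eta2\|\nabla f(x^t)\|^2-\frac\eta2(1-L\eta)\|g^t\|^2+\frac\eta2\|g^t-\nabla f(x^t)\|^2 .
\]
Sum over $t<n$ and insert (\ref{eq:err}). The terms $\E\|g^t\|^2$ can be dropped, because $3(\varphi L\eta\Gamma)^2\le3/16<1-L\eta$. Hence
\[
\frac1n\sum_{t<n}\E\|\nabla f(x^t)\|^2\le\frac{2F}{\eta n}+\frac23\epsilon^2\le\epsilon^2 .
\]
The total time is at most $2\Delta+2\beta+D+n\tau$. We have $n=O((1+\varphi\Gamma)LF/\epsilon^2)$ and $\tau(1+\varphi\Gamma)=O(rD+\beta+s\Delta/N)$, which gives the stated bound. \qed

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
Every $q\ge3$ is divisible by $4$ or by an odd prime. Reducing all multipliers modulo that divisor preserves delivery. We may thus assume that $\cR$ is $\Z_4$ or a field, with $2\ne0$.

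\textbf{The Pattern.} Let $h$ be the power of two in $[1000r,2000r)$, and put $\ell=\log_2h+1$ and $\delta=s/(Nh)$. For small enough $c_0$ we have $3h\le N$, and so $\ell\le\log_2N$. Each epoch uses a new complete binary tree of relays, with $h$ leaves and $\ell$ levels. We name tree nodes by their positions, which are the same in all epochs.

Initially all clients are active. In epoch $t$, each active client independently becomes \emph{wide} with probability $\delta$. An active client that is not wide picks one leaf uniformly. For a wide client, each tree node is independently \emph{closed} with probability $1/\ell$. The client picks all leaves whose path to the root, including both ends, has no closed node. Closure only determines these picks and does not affect the arcs of the tree. Let $A_{t,k}$ be the set of clients that pick leaf $k$.

In the first slot of the epoch, the server is heard by all clients. In the second, leaf $k$ hears $A_{t,k}$. The tree then transmits upwards, one level per slot, and the root is heard by the server. This takes $\ell+2\le D$ slots. Wide clients become inactive and are never heard again.

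The stragglers are among the wide clients. The total number $W$ of wide clients has mean at most $rN\delta\le s/1000$, so
\begin{equation}\label{eq:W}
\Pr(W>s/80)\le0.08 .
\end{equation}

\textbf{Decomposing the Output.} Represent each buffer by its coefficient vector in $\cR^N$. Replace all buffers sent by the server with zero, and keep all multipliers unchanged. By induction, this changes each vector the server receives by a combination of earlier ones, so its span is unchanged.

Let $C_{t,e}\in\cR^{K\times N}$ be the coefficient matrix that node $e$ sends in epoch $t$. It is determined by the coins, the earlier epochs, and the sets $A_{t,k}$ for leaves $k$ in the subtree of $e$. Its column $i$ is zero unless $i$ lies in one of these sets.

Suppose that $S$ can be delivered, and let $v\in\{0,1\}^N$ be its indicator. Express $v$ in terms of the roots' buffers and expand down the trees. This gives $\lambda_{t,e}\in\cR^K$ and $u_{t,e}=\lambda_{t,e}^\top C_{t,e}$ such that
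\begin{equation}\label{eq:dec}
v=\sum_{t=1}^r u_{t,\mathrm{root}},\qquad u_{t,e}=u_{t,e'}+u_{t,e''}\quad\text{if $e$ has children $e',e''$.}
\end{equation}
The $\lambda_{t,e}$ may depend on the entire pattern. This causes no difficulty, because Lemma~\ref{lem:sample} is uniform in $\lambda$.

We apply that lemma fewer than $3h$ times, with $\zeta=N^{-2}$ and with the pairs $(t,i)\in[r]\times[N]$ in lexicographic order as indices. Pairs not mentioned get $\phi=0$ and $B=1$. In each application, $2M\ln(2rN+1)+\ln(1/\zeta)\le8M\ln N$.

\textbf{Step 1: Removing a subtree rarely leaves an invalid weight.} Call $(t,i)$ a \emph{wide pair} if $i$ is wide in epoch $t$. Call it \emph{exceptional at $e$} if $v(i)-u_{t,e}(i)\notin\{0,1\}$.

Fix $e$, and let $P$ be the set of siblings of the nodes on the path from $e$ to the root, so $|P|\le\ell-1$. A wide client is never heard again. Thus (\ref{eq:dec}) gives, for every wide pair,
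\[
v(i)-u_{t,e}(i)=\sum_{t'<t}u_{t',\mathrm{root}}(i)+\sum_{g\in P}u_{t,g}(i)=\lambda\cdot\phi_{t,i}.
\]
Here $\lambda$ collects all $\lambda_{t',g}$ with $t'\in[r]$ and $g\in P\cup\{\mathrm{root}\}$, so $M\le rK\ell$. The vector $\phi_{t,i}$ consists of column $i$ of the matrices occurring in the two sums, with zeros in the other blocks.

In epoch $t$, first reveal all random choices except whether $e$ is closed for each wide client. This determines every $\phi_{t,i}$, since the closure of $e$ affects only leaves in the subtree of $e$. Then reveal the remaining bits in order, with $B_{t,i}=1$ if $e$ is closed for $i$. Each has probability $1/\ell$. If $B_{t,i}=1$, then $u_{t,e}(i)=0$ and the pair is not exceptional. Lemma~\ref{lem:sample} with $V=\{0,1\}$ yields
\begin{equation}\label{eq:exc}
\#\{\text{wide pairs exceptional at }e\}\le16rK\ell^2\ln N .
\end{equation}

\textbf{Step 2: Wide clients contribute through few leaves.} A wide pair $(t,i)$ \emph{branches} at an internal node $e$ if both $u_{t,e'}(i)$ and $u_{t,e''}(i)$ are nonzero. It must then be exceptional at $e$, $e'$ or $e''$. Indeed, suppose it is exceptional at neither child. If $v(i)=1$, both contributions equal $1$, and $v(i)-u_{t,e}(i)=-1$. If $v(i)=0$, both equal $-1$, and $v(i)-u_{t,e}(i)=2$. Neither value lies in $\{0,1\}$, because $2\ne0$.

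The tree has fewer than $2h$ nodes, each occurring at most once as a parent and once as a child. By (\ref{eq:exc}), there are at most $64hrK\ell^2\ln N$ branchings in total.

For a fixed wide pair, let $\chi(e)$ indicate $u_{t,e}(i)\ne0$. The quantity $\chi(e')+\chi(e'')-\chi(e)$ is at most $2$ at a branching and is $0$ otherwise. Its sum over internal nodes equals $\sum_{\text{leaves }k}\chi(k)-\chi(\mathrm{root})$. Let $Q$ count the triples $(t,i,k)$ with $(t,i)$ wide, $k$ a leaf and $u_{t,k}(i)\ne0$. Then
\begin{equation}\label{eq:Q}
Q\le W+128hrK\ell^2\ln N .
\end{equation}

\textbf{Step 3: A leaf cannot avoid wide clients.} Fix a leaf $k$. In epoch $t$, first reveal $A_{t,k}$, which determines $C_{t,k}$. Given this set and the past, its members are wide independently. Since $\omega:=(1-1/\ell)^\ell\ge1/4$, each is wide with probability
\[\frac{\delta\omega}{\delta\omega+(1-\delta)/h}\ge\frac{\delta h}{\delta h+4}\ge\frac s{5N}.
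\]
Apply Lemma~\ref{lem:sample} with $V=\{0\}$ and $M=rK$. For $i\in A_{t,k}$, let $\phi_{t,i}$ be column $i$ of $C_{t,k}$, placed in block $t$, and let $B_{t,i}$ indicate that $i$ is wide. Summing over the leaves and using (\ref{eq:Q}),
\[
\sum_{t=1}^r\sum_{\text{leaves }k}|\operatorname{supp}u_{t,k}|\le\frac{10N}s\big(Q+8hrK\ln N\big)\le\frac{10N}s\big(W+136hrK\ell^2\ln N\big).
\]
If $W\le s/80$ and $c_0$ is small enough, the right side is at most $N/8+N/8$. By (\ref{eq:dec}), every member of $S$ lies in one of these supports.

The total failure probability, including (\ref{eq:W}), is at most $0.08+3h/N^2\le0.1$. Averaging gives a fixed pattern with at most $s$ stragglers on which the conclusion holds with probability at least $0.9$ over the coins. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
We bound the Fisher information of everything the server sees. Bounding such information by message length is standard \cite{barnes}, but here a single short message could carry almost all of it. We therefore apply the bound jointly to a grid of alternative patterns that share their messages, in the spirit of counting arguments for simultaneous messages \cite{babai}. Below, $C$ denotes absolute constants.

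A gradient evaluation is equivalent to observing $\theta$ plus Gaussian noise, and we may give each client all $T$ observations at the start. Their mean is $\theta+\varsigma z_i$, where $\varsigma^2=\sigma^2/(dT)$ and the $z_i$ are independent $\mathcal N(0,I_d)$ vectors. The deviations from these means are independent of $(\theta,z)$. Until Step 3, we condition on $\theta$, these deviations and the algorithm's coins. The algorithm is then deterministic with inputs $z_i$.

\textbf{The Pattern.} There are $h=\lceil r/\alpha\rceil$ relays. In each epoch the server is heard by all clients, then clients are heard by relays, and then all relays are heard by the server. Let $\Pi$ list the relays' memories after the second slot of every epoch. Given the pattern, $\Pi$ determines the server's view.

The \emph{itinerary} of a client is a sequence $(H_1,\dots,H_r)$, where $H_t\subseteq[h]$ is the set of relays that hear it in epoch $t$. Define the following distributions on itineraries.
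\begin{itemize}
\item Under $\nu_t$, the sets $H_1,\dots,H_t$ are independent uniform singletons and the rest are empty.
\item Under $\nu_{t,H}$, the sets $H_1,\dots,H_{t-1}$ are independent uniform singletons, $H_t=H$, and the rest are empty.
\end{itemize}
Thus $\nu_{t,\emptyset}=\nu_{t-1}$ and $\frac1h\sum_k\nu_{t,\{k\}}=\nu_t$. Put $\gamma=\alpha/(rh)$. The itineraries $\omega=(\omega_1,\dots,\omega_N)$ are drawn independently from
\begin{equation}\label{eq:mu}
\mu=(1-2\alpha)\nu_r+\frac\alpha r\sum_{t=1}^r\nu_{t,[h]}+\frac\gamma4\sum_{t=1}^r\sum_{k=1}^h\big(\nu_{t,[k]}+\nu_{t,[k-1]}+\nu_{t,\{k\}}+\nu_{t,\emptyset}\big).
\end{equation}
Clients drawn from $\nu_r$ do not straggle, so the expected number of stragglers is at most $2\alpha N$.

For a signed measure $\nu$ on the support of $\mu$, define a seminorm by
\[
\|\nu\|_*^2=\frac1{Nd}\,\E\Big\|\E\Big[\sum_{i=1}^N\frac{\nu(\omega_i)}{\mu(\omega_i)}z_i\ \Big|\ \Pi,\omega\Big]\Big\|^2 .
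\]
Conditional expectation is a contraction, so $\|\nu\|_*^2\le\sum_o\nu(o)^2/\mu(o)$, where $o$ ranges over itineraries. In particular,
\begin{equation}\label{eq:dom}
0\le\nu\le a\mu\quad\Longrightarrow\quad\|\nu\|_*^2\le a\sum_o\nu(o).
\end{equation}
Also $\|\nu_0\|_*=0$, because these clients are never heard. Our aim is to prove $\|\mu\|_*^2\le C\alpha$.

\textbf{Step 1: The server learns little about overlaps.} Define
\[
c_{t,k}=\nu_{t,[k]}-\nu_{t,[k-1]}-\nu_{t,\{k\}}+\nu_{t,\emptyset}.
\]
We claim that
\begin{equation}\label{eq:contrast}
\|c_{t,k}\|_*^2\le C\alpha/r^2 .
\end{equation}

Fix $(t,k)$. Sample each itinerary by first choosing a term of (\ref{eq:mu}). Let $Z$ be the set of clients that choose one of the four terms indexed by $(t,k)$, so $\E|Z|=\gamma N$. For $i\in Z$, the choice among these four terms is given by independent uniform signs $a_i,b_i$. In epoch $t$, relay $k$ hears $i$ exactly when $a_i=1$, and the relays in $[k-1]$ hear $i$ exactly when $b_i=1$. The conditional mean of $(4/\gamma)\mathbf 1\{i\in Z\}a_ib_i$ given $(\omega,z)$ is $c_{t,k}(\omega_i)/\mu(\omega_i)$. Hence
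\begin{equation}\label{eq:signs}
\|c_{t,k}\|_*^2=\frac{16}{\gamma^2Nd}\,\E\Big\|\E\Big[\sum_{i\in Z}a_ib_iz_i\ \Big|\ \Pi,\omega\Big]\Big\|^2 .
\end{equation}
Conditioning on more information can only increase the right side. We therefore fix $Z$, the itineraries and inputs of all clients outside $Z$, and the first $t-1$ sets of each itinerary in $Z$. We also reveal the signs.

Let $n=\lceil\sqrt{\gamma N}\rceil$. Draw independent uniform sign vectors $a^1,\dots,a^n$ and $b^1,\dots,b^n$ on $Z$. Run the algorithm on all $n^2$ patterns $(a^j,b^l)$, with the same inputs. These runs have three properties:
\begin{itemize}
\item Before epoch $t$, they coincide.
\item In epoch $t$, the memory of relay $k$ does not depend on $l$, and the memories of the other relays do not depend on $j$.
\item After epoch $t$, no client in $Z$ is heard. Later memories are determined by earlier ones, the pattern and the fixed inputs.
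\end{itemize}
Given the sign vectors, all $n^2$ transcripts are thus determined by one string $\Pi^*$ of at most $(r+n)h\kappa d$ bits.

Let $z_Z$ be the matrix with rows $z_i$, $i\in Z$, and let $Y=\E[z_Z\mid\Pi^*]$, with the sign vectors fixed. For a standard Gaussian vector $z$ and an event $E$ of probability $p$, Jensen's inequality gives $\exp\langle u,\E[z\mid E]\rangle\le e^{\|u\|^2/2}/p$. Taking $u=\E[z\mid E]$ shows $\|\E[z\mid E]\|^2\le2\ln(1/p)$. Averaging over the values of $\Pi^*$,
\[
\E\|Y\|_F^2\le2(r+n)h\kappa d .
\]

Let $B$ be the $n^2\times|Z|$ matrix with entries $B_{(j,l),i}=a_i^jb_i^l$. Its columns are independent, with squared norm $n^2$ and identity second-moment matrix. The matrix Chernoff bound \cite[Thm.~5.1.1]{tropp} states that independent positive semidefinite $p\times p$ matrices $X_i$ of norm at most $L_0$ satisfy $\E\|\sum X_i\|\le(e-1)\|\sum\E X_i\|+L_0\ln p$. It gives $\E\|B\|^2\le2|Z|+2n^2\ln n$ for the operator norm.

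Each of the $n^2$ runs has the distribution of the original run, and its transcript is a function of $\Pi^*$. So the expectation in (\ref{eq:signs}) is at most
\[
\frac1{n^2}\E\|BY\|_F^2\le\frac{2\gamma N+2n^2\ln n}{n^2}\cdot2(r+n)h\kappa d .
\]
We have $h\le2r/\alpha$ and $\gamma\ge\alpha^2/(2r^2)$. The hypothesis on $\alpha$ then implies $\gamma N\ge r^2$, so $r\le n\le2\sqrt{\gamma N}$. Substituting into (\ref{eq:signs}),
\[
\|c_{t,k}\|_*^2\le\frac{Ch\kappa\ln N}{\gamma^{3/2}\sqrt N}\le\frac{C\kappa r^4\ln N}{\alpha^4\sqrt N}\le\frac{C\alpha}{r^2},
\]
which proves (\ref{eq:contrast}).

\textbf{Step 2: Each epoch adds little information.} Summing $c_{t,k}$ over $k$ gives
\[
\sum_{k=1}^hc_{t,k}=\nu_{t,[h]}-\nu_{t-1}-h(\nu_t-\nu_{t-1}).
\]
Summing over $t$ and rearranging,
\[
\nu_r=\nu_0+\frac1h\sum_t\nu_{t,[h]}-\frac1h\sum_t\nu_{t-1}-\frac1h\sum_{t,k}c_{t,k}.
\]
By (\ref{eq:mu}), $\sum_t\nu_{t,[h]}\le(r/\alpha)\mu$ and $\sum_t\nu_{t-1}\le(4r/\alpha)\mu$. Both sums have mass $r$. The triangle inequality, (\ref{eq:dom}) and (\ref{eq:contrast}) now give
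\[
\|\nu_r\|_*\le\frac{3r}{h\sqrt\alpha}+C\sqrt\alpha\le(3+C)\sqrt\alpha .
\]
By (\ref{eq:dom}), $\|\mu-(1-2\alpha)\nu_r\|_*\le\sqrt{2\alpha}$. Hence $\|\mu\|_*^2\le C\alpha$.

\textbf{Step 3: From information to error.} Let $\mathcal G$ be generated by $\Pi$, $\theta$, the deviations and the coins. Step 2 shows that $\E\|\E[\sum_iz_i\mid\mathcal G,\omega]\|^2\le C\alpha Nd$. Apply Markov's inequality, with factor $3$, to this quantity and to the number of stragglers. We obtain one fixed pattern with at most $6\alpha N$ stragglers on which
\begin{equation}\label{eq:fisher}
\E\Big\|\E\Big[\sum_iz_i\ \Big|\ \mathcal G\Big]\Big\|^2\le C\alpha Nd .
\end{equation}

We finish with the van Trees argument \cite{gill}, assuming as we may that $\hat x$ has a finite second moment. Put
\[
\Psi=\frac1\varsigma\sum_iz_i-\frac d{\varrho^2}\theta .
\]
By the formula for the Gaussian posterior mean, $\Psi$ has conditional mean zero given all observations and coins. Thus $\E\langle\hat x,\Psi\rangle=0$. Since $\E\langle\theta,\Psi\rangle=-d$ and $\hat x-\theta$ is $\mathcal G$-measurable, the Cauchy--Schwarz inequality and (\ref{eq:fisher}) give
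\[
d=\E\langle\hat x-\theta,\E[\Psi\mid\mathcal G]\rangle\le\big(\E\|\hat x-\theta\|^2\big)^{1/2}\Big(\frac{\sqrt{C\alpha Nd}}\varsigma+\frac d\varrho\Big).
\]
Both terms in the last factor are $O(d\sqrt{\alpha NT}/\sigma)$. As $\nabla f(\hat x)=\hat x-\theta$, the theorem follows. \qed

\end{document}
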